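\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp lower bounds for the non-convex cosparse optimization problem
with arbitrary measurement matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a Parseval frame $\Omega\in\R^{n\times d}$, Liu and Zhang \cite{LZ} stated that,
under an $\Omega$-RIP condition, the error of $\ell_p$ $(0<p<1)$ cosparse optimization
is at most $C_0\sigma+C_1\|\Omega_{S_0^c}x\|_1/\sqrt s$, where $\sigma$ is the noise
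level and $S_0$ indexes the $s$ largest coefficients. Convex relaxation achieves such
an estimate with $O(s\log(ed/s))$ measurements. We show that, for some frames, no
measurement matrix of that size achieves it for the non-convex model, even a matrix
chosen with knowledge of the signal. For fixed $p$, $C_0\ge6$ and $C_1>0$, with
$n\ge2d$, $1\le s\le d$ and $d$ large, the number of measurements required by the worst
frame and the best matrix has the exact order
\[
K\log(ed/K),\qquad K=\min\bigl\{d,\ s^{\frac p{2-p}}n^{\frac{2-2p}{2-p}}\bigr\}.
\]
When $p=1/2$ and $n=2d$, this is of order $s^{1/3}d^{2/3}\log(ed/s)$. The result follows
from a lower bound in terms of the $\ell_p$ tail, valid for every prescribed coefficient
vector whose tail is sufficiently spread. The failure already occurs for a union of two
orthonormal bases, and the construction extends to other concave penalties.
\end{abstract}

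\noindent\textbf{AMS classification:} 90C26; 94A12; 41A46

\section{Introduction}

\subsection{Sparse synthesis model}

Compressed sensing reconstructs a signal $x\in\R^d$ from observations
\[
y=Ax+v,\qquad A\in\R^{m\times d},\qquad \|v\|_2\le\sigma,
\]
where $m$ is much smaller than $d$. Let $S_0$ index the $s$ entries of $x$ that are
largest in absolute value. With $O(s\log(ed/s))$ Gaussian measurements, $\ell_1$
minimization has error $O(\sigma+\|x_{S_0^c}\|_1/\sqrt s)$ \cite{CRT}. Estimates of this
kind are called instance optimal \cite{CDD}.

Minimizing the quasi-norm $\|x\|_p=(\sum_i|x_i|^p)^{1/p}$, $0<p<1$, recovers sparse
vectors under weaker restricted isometry conditions \cite{CS,SY}. The corresponding
error estimate contains the term $\|x_{S_0^c}\|_p/s^{1/p-1/2}$, which is very large when
$x$ has many small entries. Saab and Y\i lmaz \cite[Theorem 2.14]{SY} showed that a good
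choice of matrix removes this drawback. If $A$ is Gaussian, $d\ge m\log^2m$ and
$s\le c(p)m/\log(d/m)$, then each fixed signal is recovered from noiseless data, with
high probability, up to an error $O_p(\|x_{S_0^c}\|_2)$. Applied with $2s$ in place of
$s$, this gives the error $O_p(\|x_{S_0^c}\|_1/\sqrt s)$.

\subsection{Cosparse analysis model}

In the model of Nam et al.\ \cite{Nam}, the structure lies in the vector $\Omega x$,
where $\Omega\in\R^{n\times d}$, $n\ge d$, is an analysis operator. A signal is cosparse
if many entries of $\Omega x$ vanish.

\begin{definition}
The matrix $\Omega$ is a \emph{Parseval frame} if $\Omega^T\Omega=I$.
\end{definition}

\begin{definition}[\cite{CENR}]
The \emph{$\Omega$-RIP constant} $\delta_s$ of $A$ is the least $\delta\ge0$ such that
$(1-\delta)\|u\|_2^2\le\|Au\|_2^2\le(1+\delta)\|u\|_2^2$ whenever $u$ is a linear
combination of at most $s$ rows of $\Omega$.
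\end{definition}

All frames below are Parseval. We write $\Omega_S$ for the rows indexed by $S$, and from
now on $S_0$ indexes the $s$ entries of $\Omega x$ that are largest in absolute value.
Cand\`es et al.\ \cite{CENR} proved that, under an $\Omega$-RIP condition, a minimizer
$\hat x$ of $\|\Omega w\|_1$ subject to $\|Aw-y\|_2\le\sigma$ satisfies
\begin{equation}\label{eq:l1}
\|x-\hat x\|_2\le C_0\sigma+C_1\frac{\|\Omega_{S_0^c}x\|_1}{\sqrt s}.
\end{equation}
Li and Lin \cite{LL} improved both the condition and the constants.

\subsection{Non-convex methods and their error estimates}

The non-convex cosparse optimization problem is
\begin{equation}\label{eq:P}
\min_{w\in\R^d}\ \|\Omega w\|_p^p\qquad\text{s.t.}\qquad\|Aw-y\|_2\le\sigma .
\end{equation}
For $\delta_{2s}<1/2$ and sufficiently small $p$, Li and Lin \cite[Theorem 4.4]{LL}
bounded its error by
\begin{equation}\label{eq:lp}
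\|x-\hat x\|_2\le C_0'\sigma+C_1'\frac{\|\Omega_{S_0^c}x\|_p}{s^{1/p-1/2}};
\end{equation}
see \cite{Ma,ZQ} for related stability results. Liu and Zhang \cite[Theorem 3.8]{LZ}
stated that the minimizers of \eqref{eq:P} also satisfy \eqref{eq:l1} under an
$\Omega$-RIP condition. For $p=1/2$, $s=100$, $\delta_{7s}=0.5$ and $\delta_{6s}=0.4$,
they reported $C_0=3.8273$ and $C_1=0.8840$. The proof of their Lemma 3.3 uses the
$\ell_1$ cone inequality, which an $\ell_p$ minimizer need not satisfy, and
Section~\ref{sec:example} gives a counterexample to the stated estimate.

The theorem of Saab and Y\i lmaz suggests that \eqref{eq:l1} could be restored by asking
more of $A$ than the $\Omega$-RIP. This paper determines how much can be gained in that
way. Put
\begin{equation}\label{eq:k}
\alpha=\frac1p-\frac12,\qquad k=\frac{m}{\log(ed/m)}\qquad(1\le m\le d).
\end{equation}

First, we show that the $\ell_p$ tail in \eqref{eq:lp} is unavoidable. Let $n\ge2d$,
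$m\le d-2$ and $s\le k$. Take any $z\in\R^n$ with nonzero tail in which no tail entry
contributes more than a fraction $1/(M_pm)$ of $\|z_{S_0^c}\|_p^p$, where $M_p$ depends
only on $p$. Theorem~\ref{thm:profile} gives a frame and a signal with $\Omega x=z$ such
that
\[
\|x-\hat x\|_2\ge\min\Bigl\{\tfrac12\|z_{S_0}\|_2,\ c_pk^{-\alpha}\|z_{S_0^c}\|_p\Bigr\}
\qquad\text{for \emph{every} }A\in\R^{m\times d}.
\]
For $\sigma=0$ and $s\le k/8000$, Gaussian matrices give an upper bound of the order of
the second term.

Second, we find the best constant in \eqref{eq:l1}. If $m\le d-2$, $s\le k/8000$ and
$n-d\ge M_pm$, then for the worst frame and the best matrix it is
\[
C_1\asymp_p\sqrt s\,(n-d)^{1/p-1}\Bigl(\frac{\log(ed/m)}m\Bigr)^{1/p-1/2}
\]
(Theorem~\ref{thm:constant}). Corollary~\ref{cor:m} converts this into the number of
measurements given in the abstract. For fixed $s$ and $n=2d$, that number grows like
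$d^{(2-2p)/(2-p)}\log d$, whereas $O(\log d)$ measurements suffice for $p=1$.

Finally, Theorem~\ref{thm:bases} shows that the failure occurs for the union of the
standard basis and a slight rotation of it. In particular, the theorem of Saab and
Y\i lmaz does not extend to frames of redundancy two, whatever the distribution of $A$.
For such frames, an estimate of the form \eqref{eq:l1} with $s\ge2$ can require order
$d/\log d$ measurements for the logarithmic penalty, and order $d$ measurements for
bounded concave penalties.

The earlier negative results closest to ours are of two types. Davies and Gribonval
\cite{DG} construct particular matrices with given restricted isometry constants for
which $\ell_p$ recovery fails, which leaves other matrices available. The lower bounds
in \cite{CDD,FPRU}, and those of Giryes, Plan and Vershynin \cite{GPV} for the cosparse
model, limit stable recovery by all decoders, so they do not separate \eqref{eq:P} from
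its convex counterpart. The bound specific to $\ell_p$ minimization in
\cite[Lemma 2.4]{FPRU} has order $ps\log(d/s)$. Our bounds hold for all matrices and
separate the two programs by a power of the dimension.

\subsection{Organization of the paper}

Section~\ref{sec:pre} collects the known results that we use. Section~\ref{sec:main}
proves four lemmas and then the main theorems. Section~\ref{sec:example} gives an
explicit example, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

Logarithms are natural, $\|\cdot\|$ is the operator norm, and $\zeta$ is a standard
normal variable. A unit vector is one of Euclidean norm one. The Gaussian width of a
bounded set $\mathcal K$ is $\omega(\mathcal K)=\Ex\sup_{a\in\mathcal K}\langle
g,a\rangle$, with $g$ a standard Gaussian vector. Whenever we compare a signal $x$ with
a minimizer of \eqref{eq:P}, the data $\sigma\ge0$ and $y$ are arbitrary subject to
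$\|Ax-y\|_2\le\sigma$. A lower bound for all matrices with $m$ rows also covers matrices
with fewer rows, since zero rows can be added.

Since $\log(ed/k)=\log(ed/m)+\log\log(ed/m)$, we have
\begin{equation}\label{eq:km}
k\le m,\qquad k\log(ed/k)\le2m .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $0<p\le1$.
\begin{enumerate}
\item[(i)] If $u$ has at most $r$ nonzero entries and $q\ge p$, then
$\|u\|_p\le r^{1/p-1/q}\|u\|_q$.
\item[(ii)] If $\|u\|_2\le1$ and $\|u\|_p\le\kappa^\alpha$, then $\|u\|_1\le\sqrt\kappa$.
\item[(iii)] If $\|z+h\|_p\le\|z\|_p$, then
$\|h_{S^c}\|_p^p\le\|h_S\|_p^p+2\|z_{S^c}\|_p^p$ for every index set $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
H\"older's inequality gives (i). It also gives
$\|u\|_1\le\|u\|_p^{1/(2\alpha)}\|u\|_2^{1-1/(2\alpha)}$, which proves (ii). Part (iii)
is the usual cone inequality. It follows from
$\|z+h\|_p^p\ge\|z_S\|_p^p-\|h_S\|_p^p+\|h_{S^c}\|_p^p-\|z_{S^c}\|_p^p$.
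\end{proof}

The next statement is the lower bound for the Gelfand widths of $\ell_p$ balls.

\begin{lemma}[{\cite[Theorem 1.1]{FPRU}}]\label{lem:gelfand}
For $0<p\le1$ there is $B_p\ge1$ such that, if $1\le m<D$, the kernel of every
$m\times D$ matrix contains a unit vector $b$ with
\[
\|b\|_p\le B_p\max\Bigl\{1,\frac m{\log(eD/m)}\Bigr\}^{\alpha}.
\]
\end{lemma}

\begin{lemma}[{\cite{Gordon}; \cite[Theorems 9.21 and 9.26]{FR}}]\label{lem:gordon}
Let $G\in\R^{N\times D}$ have independent standard normal entries, and let $t>0$.
\begin{enumerate}
\item[(i)] For any nonempty set $\mathcal T$ of unit vectors, with probability at least
$1-e^{-t^2/2}$,
\[
\inf_{h\in\mathcal T}\|Gh\|_2\ge\frac N{\sqrt{N+1}}-\omega(\mathcal T)-t .
\]
\item[(ii)] If $N>D$, then with probability at least $1-2e^{-t^2/2}$ all singular values
of $G$ lie within $\sqrt D+t$ of $\sqrt N$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:uniform}
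Let $\mathcal K\subset\R^D$ be compact and symmetric, and let $g_i$ be finitely many
independent standard Gaussian vectors in $\R^D$. Let $\mu_i\ge0$ have sum one, and let
$f:\R\to\R$ be Lipschitz with $f(0)=0$. Then
\[
\Ex\sup_{a\in\mathcal K}\Bigl|\sum_i\mu_if(\langle g_i,a\rangle)-\Ex f(\|a\|_2\zeta)\Bigr|
\le4\Lip(f)\,\|\mu\|_2\,\omega(\mathcal K).
\]
\end{lemma}

\begin{proof}
Discard zero weights, and let $\epsilon_i$ be independent random signs. By
symmetrization \cite[Lemma 6.3]{LT}, the left side is at most
$2\Ex\sup_a|\sum_i\epsilon_i\mu_if(\langle g_i,a\rangle)|$. The contraction principle
\cite[Theorem 4.12]{LT} states that, for $L$-Lipschitz maps $f_i$ vanishing at zero and
$u$ ranging over a bounded set,
\[
\Ex\sup_u\Bigl|\sum_i\epsilon_if_i(u_i)\Bigr|\le2L\,\Ex\sup_u\Bigl|\sum_i\epsilon_iu_i\Bigr|.
\]
Apply it conditionally on the $g_i$, with $f_i(t)=\mu_if(t/\mu_i)$ and
$u_i=\mu_i\langle g_i,a\rangle$. The result follows because $\sum_i\epsilon_i\mu_ig_i$
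has the distribution of $\|\mu\|_2\,g$.
\end{proof}

\section{Related lemmas and main results}\label{sec:main}

The first two lemmas lead to the upper bound. They follow the Gaussian width method,
which Kabanava and Rauhut \cite{KR} applied to frames. We give the proofs because we
need a logarithm that involves $d$ rather than $n$.

\begin{lemma}\label{lem:width}
Let $\Omega\in\R^{n\times d}$ be a Parseval frame and let $0<\kappa\le d$. The set
$\mathcal T_\kappa=\{h:\|h\|_2\le1,\ \|\Omega h\|_1\le\sqrt\kappa\}$ satisfies
$\omega(\mathcal T_\kappa)\le\sqrt{3\kappa\log(ed/\kappa)}$.
\end{lemma}

\begin{proof}
The variances $\nu_i$ of the variables $(\Omega g)_i$ satisfy $\nu_i\le1$ and
$\sum_i\nu_i=d$. For $u\ge0$ and $h\in\mathcal T_\kappa$,
\[
\langle g,h\rangle=\langle\Omega g,\Omega h\rangle
\le u\sqrt\kappa+\Bigl(\sum_i(|(\Omega g)_i|-u)_+^2\Bigr)^{1/2}.
\]
Moreover,
\[
\Ex(|(\Omega g)_i|-u)_+^2\le\nu_i\,\Ex(|\zeta|-u)_+^2
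=\frac{2\nu_i}{\sqrt{2\pi}}\int_0^\infty t^2e^{-(t+u)^2/2}\,dt\le\nu_ie^{-u^2/2}.
\]
Taking $u=\sqrt{2\log(d/\kappa)}$ gives
$\omega(\mathcal T_\kappa)\le\sqrt{2\kappa\log(d/\kappa)}+\sqrt\kappa$. The
Cauchy--Schwarz inequality gives the stated bound.
\end{proof}

\begin{lemma}\label{lem:nsp}
Let $0<p\le1$, let $\Omega\in\R^{n\times d}$ be a Parseval frame, let $1\le m\le d$, and
put $\kappa=k/500$. If $A\in\R^{m\times d}$ has independent $N(0,1/m)$ entries, then
with probability at least $1-e^{-m/200}$,
\begin{equation}\label{eq:nsp}
\|h\|_2\le\max\bigl\{3\|Ah\|_2,\ \kappa^{1/2-1/q}\|\Omega h\|_q\bigr\}
\qquad(h\in\R^d,\ q\in\{p,1\}).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:width} and \eqref{eq:km},
$\omega(\mathcal T_\kappa)^2\le3m(2+\log500)/500\le m/16$. Apply
Lemma~\ref{lem:gordon}(i) with $t=\sqrt m/10$. With the stated probability, every unit
vector $h\in\mathcal T_\kappa$ satisfies
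$\|Ah\|_2\ge2^{-1/2}-1/4-1/10>1/3$. A unit vector outside $\mathcal T_\kappa$ satisfies
$\|\Omega h\|_q>\kappa^{1/q-1/2}$, by Lemma~\ref{lem:basic}(ii).
\end{proof}

The lower bounds rest on the fact that a concave penalty decreases, on average, under a
small symmetric perturbation of nonzero entries. The same fact underlies the known
results on the supports of $\ell_p$ minimizers \cite{CXY,GJY}. We need a quantitative
version that allows Gaussian perturbations.

Call $\phi:\R\to[0,\infty)$ a \emph{non-convex penalty} if it is even and continuous,
$\phi(0)=0$, and its restriction to $[0,\infty)$ is nondecreasing, concave and not
linear. Such a function satisfies $\phi(a+b)\le\phi(a)+\phi(b)$. The function $|t|^p$,
$0<p<1$, is an example.

\begin{lemma}\label{lem:gain}
For every non-convex penalty $\phi$ there are $\xi>0$, $\tau\in(0,1]$, $\gamma>0$ and a
Lipschitz function $f$ with $f(0)=0$ such that $\Ex f(\zeta)=-2\gamma$ and
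\begin{equation}\label{eq:gain}
\frac{\phi(\xi(1+\tau u))+\phi(\xi(1-\tau u))}2\le\phi(\xi)+f(u)\qquad(u\in\R).
\end{equation}
For $\phi(t)=|t|^p$, $0<p<1$, one may take $\xi=1$.
\end{lemma}

\begin{proof}
Choose an interval $[t_0,t_1]\subset[0,\infty)$ on which $\phi$ is not affine, and let
$\ell$ be its chord there. For small $\epsilon>0$, the function
$\phi(t)-\ell(t)-\epsilon(t-t_0)(t_1-t)$ has a positive maximum on this interval, attained
at an interior point $\xi$. Put
\[
\psi(u)=\tfrac12\bigl[\phi(\xi(1+u))+\phi(\xi(1-u))\bigr]-\phi(\xi).
\]
Maximality gives $u_0\in(0,1]$ such that $\psi(u)\le-\epsilon\xi^2u^2$ for $|u|\le u_0$.
Concavity gives $\psi(u)\le0$ for $|u|\le1$. For $|u|\ge1$ it gives
$\psi(u)\le\phi(\xi|u|)-\phi(\xi)\le\phi(\xi)(|u|-1)$. Hence $\psi\le f_0$, where
\[
f_0(u)=\phi(\xi)(|u|-1)_+-\epsilon\xi^2\min\{u^2,(u_0-|u|)_+\}.
\]
The function $f_0$ is Lipschitz and vanishes at zero. The quotient $f_0(u)/u^2$ is
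bounded and tends to $-\epsilon\xi^2$ as $u\to0$. By dominated convergence,
$\tau^{-2}\Ex f_0(\tau\zeta)\to-\epsilon\xi^2$ as $\tau\to0$. Take $f(u)=f_0(\tau u)$
with $\tau$ small. For $\phi(t)=|t|^p$, divide \eqref{eq:gain} by $\xi^p$.
\end{proof}

The last lemma is used only for unions of two bases. It is a variant of the random
construction of almost Euclidean subspaces of $\ell_1^N$ \cite{FLM}. Write $\one$ for
the vector of ones.

\begin{lemma}\label{lem:T}
Let $f$ and $\gamma$ be as in Lemma~\ref{lem:gain}. There is $\rho\in(0,1/16)$ such that,
whenever $2\le D\le\rho N$, some linear isometry $T:\R^D\to\R^N$ satisfies
$Te_1=N^{-1/2}\one$ and
\[
\frac1N\sum_{i=1}^Nf\bigl(\sqrt N(Tb)_i\bigr)\le-\gamma
\qquad\text{for all unit vectors $b$ with $b_1=0$.}
\]
\end{lemma}

\begin{proof}
Let $G$ be a standard Gaussian $N\times(D-1)$ matrix, and let $P$ be the orthogonal
projection onto $\one^\perp$. The norm $\|(I-P)G\|$ is the length of a standard Gaussian
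vector in $\R^{D-1}$. By Lemma~\ref{lem:uniform} and Markov's inequality, each of
\[
\sup_{\|b\|_2=1}\frac1N\sum_if((Gb)_i)\le-2\gamma+16\Lip(f)\sqrt{D/N},
\qquad \|(I-P)G\|\le4\sqrt D
\]
fails with probability at most $1/4$. In an orthonormal basis of $\one^\perp$, the matrix
$PG$ is standard Gaussian of size $(N-1)\times(D-1)$. By Lemma~\ref{lem:gordon}(ii) with
$t=2$, its singular values lie within $4\sqrt D$ of $\sqrt N$, except with probability
at most $2e^{-2}<1/2$. Fix $G$ with all three properties.

Since $4\sqrt D<\sqrt N$, the matrix $PG$ is injective. The isometric factor $W$ of its
polar decomposition has range in $\one^\perp$, and $\|G-\sqrt NW\|\le8\sqrt D$. By the
Cauchy--Schwarz inequality, every unit vector $b\in\R^{D-1}$ satisfies
\[
\frac1N\sum_if\bigl(\sqrt N(Wb)_i\bigr)\le-2\gamma+24\Lip(f)\sqrt{D/N}.
\]
This is at most $-\gamma$ if $\rho$ is small. Take $T=[\,N^{-1/2}\one\ \ W\,]$.
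\end{proof}

We now state the upper bounds against which the lower bounds will be measured.

\begin{theorem}\label{thm:upper}
Let $0<p\le1$ and $U_p=(3+4^{1/p})500^\alpha$. Let $\Omega\in\R^{n\times d}$ be a
Parseval frame, $1\le m\le d$ and $1\le s\le k/8000$. If $A\in\R^{m\times d}$ has
independent $N(0,1/m)$ entries, then with probability at least $1-e^{-m/200}$, for all
signals $x$ and all minimizers $\hat x$ of \eqref{eq:P},
\begin{align}
\|x-\hat x\|_2&\le6\sigma+U_pk^{-\alpha}\|\Omega_{S_0^c}x\|_p,\label{eq:up1}\\
\|x-\hat x\|_2&\le6\sigma+U_p(n-d+m)^{1/p-1}k^{-\alpha}\|\Omega_{S_0^c}x\|_1.\label{eq:up2}
\end{align}
\end{theorem}

\begin{proof}
Assume \eqref{eq:nsp}, and note that $s\le\kappa/16$. Let $w$ be any feasible point and
put $h=\hat x-w$, so that $\|Ah\|_2\le2\sigma$. Since $p\alpha\ge1/2$,
Lemma~\ref{lem:basic}(i),(iii) gives
\[
\|\Omega h\|_p^p\le2s^{p\alpha}\|h\|_2^p+2\|\Omega_{S_0^c}w\|_p^p
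\le\tfrac12\kappa^{p\alpha}\|h\|_2^p+2\|\Omega_{S_0^c}w\|_p^p .
\]
Together with \eqref{eq:nsp} for $q=p$, this yields
\begin{equation}\label{eq:compare}
\|\hat x-w\|_2\le6\sigma+4^{1/p}\kappa^{-\alpha}\|\Omega_{S_0^c}w\|_p .
\end{equation}
The choice $w=x$ proves \eqref{eq:up1}.

Put $r=n-d+m$. Since $\Omega$ is injective, the affine space
$\Omega_{S_0^c}(x+\ker A)\subset\R^{n-s}$ has dimension at least $d-m-s$. It is therefore
defined by at most $r$ linear equations. A basic optimal solution of the linear program
that minimizes the $\ell_1$ norm on this space has at most $r$ nonzero entries. Thus
there is $w\in x+\ker A$ with
\[
\|\Omega_{S_0^c}w\|_1\le\|\Omega_{S_0^c}x\|_1,\qquad
\|\Omega_{S_0^c}w\|_p\le r^{1/p-1}\|\Omega_{S_0^c}x\|_1 .
\]
By \eqref{eq:nsp} for $q=1$,
$\sqrt\kappa\|w-x\|_2\le\sqrt s\|w-x\|_2+2\|\Omega_{S_0^c}x\|_1$. As $\kappa\le r$, it
follows that
\[
\|w-x\|_2\le3\kappa^{-1/2}\|\Omega_{S_0^c}x\|_1
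\le3r^{1/p-1}\kappa^{-\alpha}\|\Omega_{S_0^c}x\|_1 .
\]
Adding \eqref{eq:compare} for this $w$ proves \eqref{eq:up2}.
\end{proof}

The next theorem is the main lower bound. The frame and the signal are chosen before the
matrix, so the matrix may depend on both.

\begin{theorem}\label{thm:profile}
For each $0<p<1$ there are $c_p\in(0,1]$ and $M_p\ge3$ with the following property. Let
$1\le m\le d-2$, $1\le s\le k$ and $n\ge d+s$. Let $z\in\R^n$ satisfy
$|z_1|\ge\dots\ge|z_n|$, put $S_0=\{1,\dots,s\}$ and $E=\|z_{S_0^c}\|_p$, and assume
that $E>0$ and
\begin{equation}\label{eq:spread}
|z_{s+1}|^p\le\frac{E^p}{M_pm},\qquad\sum_{i=n-d+2}^n|z_i|^p\le\frac23E^p .
\end{equation}
Then there are a Parseval frame $\Omega\in\R^{n\times d}$ and a signal $x$ with
$\Omega x=z$ such that, for every $A\in\R^{m\times d}$, every minimizer $\hat x$ of
\eqref{eq:P} satisfies
\begin{equation}\label{eq:lower}
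\|x-\hat x\|_2\ge\min\Bigl\{\tfrac12\|z_{S_0}\|_2,\ c_pk^{-\alpha}E\Bigr\}.
\end{equation}
If $n\ge2d$, the second condition in \eqref{eq:spread} follows from the first.
\end{theorem}

\begin{proof}
Split $S_0^c$ into $I=\{s+1,\dots,n-d+1\}$ and $J=\{n-d+2,\dots,n\}$, so that $|J|=d-1$.
The first condition in \eqref{eq:spread} implies $n-s\ge M_pm\ge3s$. If $n\ge2d$, then
$|I|\ge n/2-n/4\ge|J|/2$, and the ordering of $z$ gives the second condition. In all
cases, $\|z_I\|_p^p\ge E^p/3$.

We construct the frame so that a large change on $J$ produces a small relative change of
the entries on $I$. The resulting decrease of the objective on $I$ will exceed the cost
on $J$.

\emph{Step 1: constants.} Take $\tau,\gamma,f$ from Lemma~\ref{lem:gain} for
$\phi(t)=|t|^p$ and $\xi=1$. Put $B=2^\alpha B_p$. Choose $\varepsilon\in(0,1/2]$ and
$\eta\in(0,1]$ with
\[
(3\varepsilon)^p\le\gamma/8,\qquad(\eta B)^p\le\gamma/12 .
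\]
Put $L=\max\{B,4^{1/p}/\eta\}$ and $c_p=\varepsilon\eta$. These numbers depend only on
$p$. We require $M_p^{-\alpha}\le\varepsilon\eta$, and impose one further lower bound on
$M_p$ in Step 2.

\emph{Step 2: the frame.} Let
\[
\mathcal K=\{a\in\R^J:\|a\|_2\le1,\ \|a\|_p\le Lk^\alpha\},\qquad
\mu_i=\frac{|z_i|^p}{\|z_I\|_p^p}\quad(i\in I).
\]
By Lemma~\ref{lem:basic}(ii), $\|a/L\|_1\le\sqrt k$ for $a\in\mathcal K$.
Lemma~\ref{lem:width} for the identity frame in $\R^{d-1}$, together with \eqref{eq:km},
gives $\omega(\mathcal K)\le L\sqrt{6m}$. Also
$\|\mu\|_2^2\le\max_i\mu_i\le3/(M_pm)$.

Apply Lemma~\ref{lem:uniform} to $f$ and to the absolute value. The sum of the two
suprema has expectation at most $4(\Lip(f)+1)L\sqrt{18/M_p}$. Take $M_p$ so large that
this is at most $\min\{\gamma,\varepsilon\}$. We can then fix vectors $g_i\in\R^J$,
$i\in I$, such that
\begin{align}
\sum_{i\in I}\mu_if(\langle g_i,b\rangle)&\le-\gamma
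&&(b\in\mathcal K,\ \|b\|_2=1),\label{eq:g1}\\
\sum_{i\in I}\mu_i|\langle g_i,a\rangle|&\le\|a\|_2+\varepsilon
&&(a\in\mathcal K).\label{eq:g2}
\end{align}
Put $t=\eta Ek^{-\alpha}$, and define a linear map $H:\R^J\to\R^n$ by
\[
(Ha)_{S_0}=0,\qquad(Ha)_i=\tau z_i\langle g_i,a\rangle\quad(i\in I),\qquad(Ha)_J=ta .
\]
The map $H$ is injective and $z_{S_0}\ne0$, so $V=\R z+H(\R^J)$ has dimension $d$. Let
the columns of $\Omega$ be an orthonormal basis of $V$, and put $x=\Omega^Tz$. Then
$\Omega$ is a Parseval frame, $\Omega\Omega^T$ is the identity on $V$, and $\Omega x=z$.

\emph{Step 3: consequences of a small error.} Fix $A$ and a minimizer $\hat x$, and write
\[
h=\Omega(\hat x-x)=\beta z+Ha .
\]
Suppose that \eqref{eq:lower} fails, that is,
$\|h\|_2<\min\{\|z_{S_0}\|_2/2,\ \varepsilon t\}$. Since $h_{S_0}=\beta z_{S_0}$, we have
$|\beta|<1/2$. On $J$ we have $ta=h_J-\beta z_J$. By \eqref{eq:spread} and $k\le m$,
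\[
\|z_J\|_2\le|z_{s+1}|^{1-p/2}E^{p/2}\le E(M_pm)^{-\alpha}\le\varepsilon t .
\]
Hence $\|a\|_2\le2\varepsilon\le1$.

Next, $\|h_{S_0}\|_p\le s^\alpha\|h\|_2\le k^\alpha\varepsilon t\le E$. As $x$ is
feasible, Lemma~\ref{lem:basic}(iii) gives $\|h_J\|_p^p\le3E^p$. Therefore
$t^p\|a\|_p^p\le4E^p$, and so $a\in\mathcal K$. Jensen's inequality and \eqref{eq:g2} now
give
\begin{equation}\label{eq:small}
\|(Ha)_I\|_p^p\le\|z_I\|_p^p\Bigl(\sum_{i\in I}\mu_i|\langle g_i,a\rangle|\Bigr)^p
\le(3\varepsilon)^p\|z_I\|_p^p\le\frac\gamma8\|z_I\|_p^p .
\end{equation}

\emph{Step 4: a better feasible point.} The matrix $A\Omega^TH$ has $m$ rows and $d-1>m$
columns. We have $k\ge1$ and $\log(ed/m)\le2\log(e(d-1)/m)$. By Lemma~\ref{lem:gelfand},
its kernel contains a unit vector $b$ with $\|b\|_p\le Bk^\alpha$. In particular,
$b\in\mathcal K$. Put $\lambda=1+\beta>1/2$ and
\[
x_\pm=\hat x\pm\lambda\Omega^THb .
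\]
Both points are feasible, because $Ax_\pm=A\hat x$. Their coefficients are
$\Omega x_\pm=\lambda(z\pm Hb)+Ha$, while $\Omega\hat x=\lambda z+Ha$.

On $S_0$, these three vectors agree. On $J$, the triangle inequality for $\|\cdot\|_p^p$
gives
\begin{equation}\label{eq:cost}
\|\Omega_Jx_\pm\|_p^p-\|\Omega_J\hat x\|_p^p\le\lambda^pt^p\|b\|_p^p
\le\lambda^p(\eta B)^pE^p\le\frac{\lambda^p\gamma}{12}E^p .
\end{equation}
On $I$, the same inequality, \eqref{eq:gain} and \eqref{eq:g1} give
\begin{align*}
\frac12\sum_\pm\|\Omega_Ix_\pm\|_p^p&\le\lambda^p(1-\gamma)\|z_I\|_p^p+\|(Ha)_I\|_p^p,\\
\|\Omega_I\hat x\|_p^p&\ge\lambda^p\|z_I\|_p^p-\|(Ha)_I\|_p^p .
\end{align*}
By \eqref{eq:small} and $\lambda^p\ge1/2$, the difference of the left sides is at most
\[
\Bigl(-\lambda^p\gamma+\frac\gamma4\Bigr)\|z_I\|_p^p
\le-\frac{\lambda^p\gamma}2\|z_I\|_p^p\le-\frac{\lambda^p\gamma}6E^p .
\]
Adding \eqref{eq:cost}, we obtain
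$\frac12\sum_\pm\|\Omega x_\pm\|_p^p<\|\Omega\hat x\|_p^p$. This contradicts the
minimality of $\hat x$.
\end{proof}

\begin{remark}
The first condition in \eqref{eq:spread} is optimal up to the constant $M_p$. If $z$ has
at most $m$ nonzero entries, let $A$ consist of the corresponding rows of $\Omega$. Then
$x$ is the only minimizer for $\sigma=0$. Taking $s=1$ and $m-1$ equal nonzero tail
entries shows that $M_pm$ cannot be replaced by $m-1$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:profile} covers ordinary power decay. Let $n=2d$, $s=1$ and
$z_j=j^{-r}$ with $1<r<1/p$. Then $E^p$ has order $d^{1-rp}$, so \eqref{eq:spread} holds
for $m\le c(p,r)d^{1-rp}$. In that range $Ek^{-\alpha}\ge2^{-r}$. Hence, for such $m$
with $k\ge8000$, there is a frame for which the $\ell_p$ error is at least
$\min\{1/2,c_p2^{-r}\}$ for every matrix. For the same frame and signal,
Theorem~\ref{thm:upper} with $p=1$ and $s=\lfloor k/8000\rfloor$ gives the noiseless
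error $O_r(k^{1/2-r})$.
\end{remark}

Let $\Gamma(\Omega,A)\in[0,\infty]$ be the infimum of the constants $C_1$ for which
\eqref{eq:l1} holds with $\sigma=0$, for all $x$ and all minimizers of \eqref{eq:P}. Put
\[
\Gamma_p(n,d,m,s)=\sup_{\substack{\Omega\in\R^{n\times d}\\ \Omega^T\Omega=I}}\
\inf_{A\in\R^{m\times d}}\Gamma(\Omega,A).
\]

\begin{theorem}\label{thm:constant}
Let $0<p<1$, $1\le m\le d-2$, $n-d\ge M_pm$ and $1\le s\le k/8000$. Then
\[
c_p\sqrt s\,(n-d)^{1/p-1}k^{-\alpha}\le\Gamma_p(n,d,m,s)
\le2^{1/p-1}U_p\sqrt s\,(n-d)^{1/p-1}k^{-\alpha}.
\]
For the lower bound, the condition $s\le k/8000$ can be replaced by $s\le n$ and
$k\ge1$. A single frame and a single signal give the lower bound for all matrices and
all minimizers.
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:up2}, since $n-d+m\le2(n-d)$. For the lower bound,
apply Theorem~\ref{thm:profile} with $s=1$ to
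\[
z=\bigl(2(n-d)^{1/p},\underbrace{1,\dots,1}_{n-d},\underbrace{0,\dots,0}_{d-1}\bigr).
\]
Here $E=(n-d)^{1/p}$ and \eqref{eq:spread} holds. For every matrix, every minimizer has
error at least $c_p(n-d)^{1/p}k^{-\alpha}$. For every $s\ge1$, the $\ell_1$ tail of $z$
of order $s$ is at most $n-d$.
\end{proof}

\begin{corollary}\label{cor:m}
Fix $0<p<1$, $C_0\ge6$ and $C_1>0$. Let $m_*(n,d,s)$ be the least $m$ such that every
Parseval frame $\Omega\in\R^{n\times d}$ admits a matrix $A\in\R^{m\times d}$ for which
all minimizers of \eqref{eq:P} satisfy \eqref{eq:l1}, for all signals and noise levels.
There are $c,C,d_0>0$, depending only on $p$ and $C_1$, such that for $d\ge d_0$,
$n\ge2d$ and $1\le s\le d$,
\[
cK\log\frac{ed}K\le m_*(n,d,s)\le CK\log\frac{ed}K,\qquad
K=\min\Bigl\{d,\ s^{\frac p{2-p}}n^{\frac{2-2p}{2-p}}\Bigr\}.
\]
\end{corollary}

\begin{proof}
Put $K_*=s^{p/(2-p)}n^{(2-2p)/(2-p)}$ and $\ell=\log(ed/K)\ge1$. Then
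\[
K_*^\alpha=\sqrt s\,n^{1/p-1},\qquad K_*\ge s,\qquad K\ge d^{\frac{2-2p}{2-p}},\qquad
K\ell\le d .
\]

For the lower bound, let $m=\lfloor cK\ell\rfloor$ with $c\le1/M_p$. If $d$ is large in
terms of $c$ and $p$, then $1\le m\le d-2$ and $k\ge1$. Also $n-d\ge d\ge M_pm$. Since
$\log(ed/m)\ge\ell-\log\ell\ge\ell/2$, we have $k\le2cK_*$. By
Theorem~\ref{thm:constant} and $n-d\ge n/2$,
\[
\Gamma_p(n,d,m,s)\ge c_p2^{1-1/p}(K_*/k)^\alpha\ge c_p2^{1-1/p}(2c)^{-\alpha}.
\]
This exceeds $C_1$ when $c$ is small, and then $m_*\ge m+1>cK\ell$.

For the upper bound, let $m=\lceil C'K\ell\rceil$, where $C'\ge8000$ and
$U_p(C')^{-\alpha}\le C_1$. If $m\ge d$, the $d\times d$ identity matrix gives an error
of at most $2\sigma$, so $m_*\le m$. If $m<d$, then $K\le m<d$. Hence $K=K_*$ and
$k\ge m/\ell\ge C'K_*\ge8000s$. Now \eqref{eq:up2} gives \eqref{eq:l1} with constants $6$
and $U_p(K_*/k)^\alpha\le C_1$. In both cases $m_*\le(C'+1)K\ell$.
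\end{proof}

The rows of the frame in Theorem~\ref{thm:profile} may have very different lengths. The
last theorem uses frames whose rows all have the same length. It treats the more general
problem
\begin{equation}\label{eq:Pphi}
\min_{w\in\R^d}\ \Phi(\Omega w)\quad\text{s.t.}\quad\|Aw-y\|_2\le\sigma,
\qquad\text{where }\Phi(u)=\sum_i\phi(u_i).
\end{equation}

\begin{theorem}\label{thm:bases}
Let $\phi$ be a non-convex penalty, and let $\xi$ be as in Lemma~\ref{lem:gain}. There
are $c,d_0>0$, depending only on $\phi$, with the following property. Let $d\ge d_0$,
$1\le m\le cd$ and $\Lambda\ge\xi\sqrt d$. Assume one of the conditions
\begin{enumerate}
\item[(a)] $(m+1)\,\phi(\Lambda/\sqrt{m+1})\le cd$;
\item[(b)] $\phi(t)=|t|^p$, $k\ge1$ and $(\Lambda k^\alpha)^p\le cd$.
\end{enumerate}
Then there is an orthogonal matrix $O\in\R^{d\times d}$ with
$\|O-I\|\le\xi\sqrt{2d}/\Lambda$ such that
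\[
\Omega=\frac1{\sqrt2}\begin{pmatrix}I\\O\end{pmatrix},\qquad x=\sqrt2\,\Lambda e_1
\]
have the following two properties. All but two entries of $\Omega x$ belong to
$\{0,\xi\}$. For every $A\in\R^{m\times d}$ and all data with $\|Ax-y\|_2\le\sigma$,
every feasible point $\hat x$ of \eqref{eq:Pphi} whose objective value is within $cd$ of
the infimum satisfies
\[
\|x-\hat x\|_2\ge c\|x\|_2 .
\]
\end{theorem}

\begin{proof}
Take $\tau,\gamma,f$ from Lemma~\ref{lem:gain} and $\rho$ from Lemma~\ref{lem:T}. Put
$D=\lfloor\rho d/2\rfloor$ and $N=d-D\ge d/2$. For $c$ small and $d_0$ large,
$m+2\le D\le\rho N$ and $D-1\ge\rho d/4$. Let $T$ be the isometry of Lemma~\ref{lem:T},
and choose $\theta\in(0,\pi/2]$ with $\Lambda\sin\theta=\xi\sqrt N$. On
$\R^d=\R^D\times\R^N$, define
\[
O(a,0)=(a\cos\theta,\ Ta\sin\theta),\qquad O(0,Ta)=(-a\sin\theta,\ Ta\cos\theta)
\qquad(a\in\R^D),
\]
and let $O$ fix the orthogonal complement of $\R^D\times T(\R^D)$. Then $O$ is
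orthogonal, and
\begin{equation}\label{eq:O}
\|O-I\|=2\sin(\theta/2)\le\sqrt2\sin\theta=\xi\sqrt{2N}/\Lambda .
\end{equation}
Since $\Lambda Oe_1=(\Lambda\cos\theta\,e_1,\ \xi\one)$, the vector $\Omega x$ has the
stated form. The objective value at $\sqrt2u$ is $F(u)=\Phi(u)+\Phi(Ou)$.

Fix $A$. We claim that $\ker A$ contains a unit vector $b$, supported in
$\{2,\dots,D\}$, with
\begin{equation}\label{eq:b}
\Phi(\Lambda b)\le\gamma N/8 .
\end{equation}
In case (a), take a unit kernel vector supported in $\{2,\dots,m+2\}$. Concavity and the
Cauchy--Schwarz inequality give
$\Phi(\Lambda b)\le(m+1)\phi(\Lambda/\sqrt{m+1})\le cd$. In case (b), apply
Lemma~\ref{lem:gelfand} to columns $2,\dots,D$ of $A$. Since
$\log(ed/m)\le(1+\log(4/\rho))\log(e(D-1)/m)$, we get $\|b\|_p\le B'k^\alpha$ with $B'$
depending only on $p$. Thus $\Phi(\Lambda b)\le(B')^pcd$. In both cases \eqref{eq:b}
holds when $c$ is small.

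Put $u_\pm=\Lambda(e_1\pm\tau b)$. The points $\sqrt2u_\pm$ are feasible. By
subadditivity, $\phi(\Lambda)\le\phi(\Lambda\|b\|_1)\le\Phi(\Lambda b)$, so
$\Phi(u_\pm)\le2\Phi(\Lambda b)$. The first $D$ entries of $Ou_\pm$ contribute at most
$\Phi(u_\pm)$. Its last $N$ entries form the vector $\xi(\one\pm\tau\sqrt N\,Tb)$, where
$b$ is viewed as an element of $\R^D$. By \eqref{eq:gain}, Lemma~\ref{lem:T} and
\eqref{eq:b},
\begin{equation}\label{eq:Fup}
\tfrac12\bigl(F(u_+)+F(u_-)\bigr)\le4\Phi(\Lambda b)+N(\phi(\xi)-\gamma)
\le N(\phi(\xi)-\gamma/2).
\end{equation}

Now write $\hat x=\sqrt2u$ with $u=\Lambda(e_1+h)$, so that
$\|h\|_2=\|x-\hat x\|_2/\|x\|_2$. For each of the last $N$ indices, subadditivity gives
\[
\phi(u_i)+\phi((Ou)_i)\ge\phi\bigl((Ou-u)_i\bigr)
\ge\phi(\xi)-\phi\bigl(\Lambda((O-I)h)_i\bigr).
\]
Summing, and using concavity, the Cauchy--Schwarz inequality and \eqref{eq:O}, we find
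\begin{equation}\label{eq:Flow}
F(u)\ge N\bigl(\phi(\xi)-\phi(\sqrt2\,\xi\|h\|_2)\bigr).
\end{equation}
Take $c\le\gamma/8$, so that $cd\le\gamma N/4$. By \eqref{eq:Fup} and the assumption on
$\hat x$, we have $F(u)\le N(\phi(\xi)-\gamma/4)$. Then \eqref{eq:Flow} gives
$\phi(\sqrt2\,\xi\|h\|_2)\ge\gamma/4$. Since $\phi$ is continuous and $\phi(0)=0$, the
norm $\|h\|_2$ is at least a positive constant depending only on $\phi$. Decreasing $c$
once more completes the proof.
\end{proof}

\begin{remark}
In Theorem~\ref{thm:bases} the error is at least $c\Lambda$, while
$\|\Omega_{S_0^c}x\|_q\le\xi d^{1/q}$ for all $s\ge2$ and $q>0$. This has the following
consequences for $\sigma=0$ and large $d$, with $c'>0$ depending only on $\phi$.
\begin{enumerate}
\item[(i)] Let $\phi(t)=|t|^p$, $k\ge1$ and $m\le c'd$. The choice
$\Lambda=(cd)^{1/p}k^{-\alpha}$ gives, for every matrix,
\[
\|x-\hat x\|_2\ge c'd^{1/p-1/q}k^{-\alpha}\|\Omega_{S_0^c}x\|_q .
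\]
For $q=1$ this is the order found in Theorem~\ref{thm:constant} with $n=2d$. For $q=2$
the factor is $c'(d/k)^\alpha$, which tends to infinity if $m=o(d)$. The signal is fixed,
so no distribution of matrices gives an estimate like that of \cite[Theorem 2.14]{SY}.
Yet $\|O-I\|=O_p((k/d)^\alpha)$ tends to zero, and $O=I$ gives exactly the problem
studied in \cite{SY}.
\item[(ii)] Let $\phi(t)=\log(1+|t|)$ and $m\le c'd/\log d$. The choice $\Lambda=d^2$
shows that \eqref{eq:l1} forces $C_1\ge c'd$.
\item[(iii)] Let $\phi$ be bounded, as are the capped $\ell_1$, SCAD and MCP penalties
with fixed parameters, and let $m\le c'd$. Then (a) holds for every $\Lambda$. For each
finite $C_1$ there is therefore a union of two orthonormal bases for which \eqref{eq:l1}
fails for every matrix.
\end{enumerate}
\end{remark}

\section{A numerical example}\label{sec:example}

The frames above are chosen by a probabilistic argument. If high redundancy is allowed,
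there is an explicit example that can be checked by hand. We use the values $p=1/2$ and
$s=100$ of \cite{LZ}, and put
\[
d=10^4,\qquad L=10^{18},\qquad\varepsilon=(30d/L)^2=9\cdot10^{-26}.
\]
Let the rows of $\Omega$ be $a_1e_1^T$, the vectors $a_2e_j^T$ for $2\le j\le d$, and $L$
copies of each of $\varepsilon(e_1+e_j)^T$ and $\varepsilon(e_1-e_j)^T$ for $2\le j\le d$.
Here
\[
a_1=\sqrt{1-2L\varepsilon^2(d-1)},\qquad a_2=\sqrt{1-2L\varepsilon^2}.
\]
Then $\Omega^T\Omega=I$. The signal $x=e_1$ satisfies
$\|\Omega_{S_0^c}x\|_1\le2(d-1)L\varepsilon<1.8\cdot10^{-3}$, and the objective of
\eqref{eq:P} is
\[
\sqrt{a_1|w_1|}+\sum_{j\ge2}\sqrt{a_2|w_j|}
+30d\sum_{j\ge2}\Bigl(\sqrt{|w_1+w_j|}+\sqrt{|w_1-w_j|}\Bigr).
\]

Let $A$ be any matrix with at most $d-2$ rows. Its kernel contains a vector $h$ with
$h_1=0$ and $\|h\|_\infty=1/2$. Suppose that a feasible point $w$ satisfies
$\|w-x\|_2\le1/3$. Then all the numbers $w_1\pm w_j$, $j\ge2$, lie in $[1/2,3/2]$. Compare
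the objective at $w$ with its average at the feasible points $w\pm h$.

The first term is unchanged, and the first sum increases by less than $d$. By concavity,
no square root in the last sum increases on average. For $r\in[1/2,3/2]$, the binomial
series gives
\[
\frac{\sqrt{r+1/2}+\sqrt{r-1/2}}2-\sqrt r\le-\frac1{32\,r^{3/2}}\le-\frac1{60}.
\]
An index $j$ with $|h_j|=1/2$ therefore lowers the average by at least
$30d\cdot2/60=d$. Thus $w$ is not a minimizer, and every minimizer satisfies
\[
\|x-\hat x\|_2>1/3 .
\]

Some of these matrices satisfy the hypotheses of \cite{LZ}. Let $A$ have $d-2$
orthonormal rows, with kernel spanned by two orthogonal vectors with entries $\pm1$. A
combination $u$ of $700$ rows of $\Omega$ has at most $701$ nonzero entries, so
\[
(1-1402/d)\|u\|_2^2\le\|Au\|_2^2\le\|u\|_2^2 .
\]
Hence $\delta_{6s}\le\delta_{7s}<0.15$. For $\sigma=0$, the estimate \eqref{eq:l1} with
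$C_1=0.8840$ would give an error below $1.6\cdot10^{-4}$, whereas the true error exceeds
$1/3$.

The convex program recovers the same signal exactly from the single measurement $w_1=1$.
Indeed, under that constraint,
$\|\Omega w\|_1\ge\|\Omega x\|_1+a_2\sum_{j\ge2}|w_j|$.

\section{Conclusion}\label{sec:end}

For an orthonormal basis, Gaussian measurements allow $\ell_p$ minimization to match the
$\ell_1$-tail estimate of the convex method. For general Parseval frames, no choice of
measurements does so at comparable cost. With $n\ge2d$, the estimate \eqref{eq:l1}
requires order $K\log(ed/K)$ measurements in the worst case, and this many suffice. No
stronger hypothesis on the matrix can therefore repair the estimate of \cite{LZ} below
that number. The cause is the objective itself, which accepts a large error in a few
coefficients in exchange for a slight decrease in the penalty on many small ones.

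Our frames depend on $p$ and on the measurement budget, and we make no claim about
particular wavelet or Gabor frames. The constants are not uniform as $p\to1$. We have
also not determined the exact order of $\Gamma_p(n,d,m,s)$ for frames with
$0<n-d<M_pm$.

\end{document}
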